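# The limiting behaviour of minimax approximations to the Blasius function

Claude

*Autonomous unpublished manuscript*

**Osborne and Watson solved the Blasius equation by minimising the maximum residual of Mason's trial function on a finite range, although one boundary condition is at infinity. The continuous form of this problem on $0\le x\le L$ is shown to have local solutions near the Blasius function for all large degrees. Their limit points are solutions of the differential equation which locally maximise an ellipse free of zeros and singularities. For $L\le 6$ none of these limit points is the Blasius function. For $L=5$, the original range, their slope at infinity is too small by between $1.9\times10^{-9}$ and $1.2\times10^{-8}$.**

## 1. Introduction

The Blasius function $Y$ is the solution of

$$y'''+yy''=0,\qquad y(0)=y'(0)=0, \tag{1.1}$$

for which $y'(x)\to1$ as $x\to\infty$. Osborne and Watson (1969) illustrated their minimax algorithm by approximating $Y$ with a form due to Mason (1965),

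$$\phi=x-b+bP(x)^{-r},\qquad P=1+a_1x+\dots+a_px^p,\qquad b=1/(ra_1), \tag{1.2}$$

which has the three boundary conditions built in. For fixed $r>0$ and $I=[0,L]$, the continuous version of their problem is to find $a$, with $a_1>0$ and $P>0$ on $I$, to minimise

$$h(a)=\max_I|\phi'''+\phi\phi''|. \tag{1.3}$$

With $L=5$, $p=11$ and 31 points in place of $I$, they obtained $Y$ to about six decimal places.

It is not clear why this should work. Every function $Y_\kappa(x)=\kappa Y(\kappa x)$ satisfies (1.1), and has slope $k=\kappa^2$ at infinity. The residual does not distinguish between these functions, and the behaviour of $P$ at infinity places little restriction on its behaviour on $I$. In fact $\inf h=0$ for every $p$, since $P=1+a_1x$ gives $h=O(a_1^2)$ and $\phi\to0$ as $a_1\to0$. Only local solutions can therefore be of use. We ask whether these exist near $Y$, and what they tend to as $p\to\infty$.

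Some known facts are needed. Let $\alpha=Y''(0)$. There are constants $\beta$ and $C$ such that $\psi=Y-x+\beta\to0$ and $Y''\sim C\exp(-\frac12(x-\beta)^2)$ as $x\to\infty$. After rescaling, Theorem 1 of Costin and Tanveer (2014) gives the rigorous bounds

$$\alpha^{-1/3}=1.28654\pm0.00003,\quad \beta=1.2168\pm0.0002,\quad C=0.3305\pm0.0002. \tag{1.4}$$

The remaining numerical work below consists of evaluating explicit elementary expressions. Since $Y''>0$, we have $\psi>0$ for $x\ge0$. The power series of $Y$ gives the symmetry

$$Y(\Omega z)=\Omega^2Y(z),\qquad \Omega=e^{2\pi i/3}. \tag{1.5}$$

In Section 2 we show, for every $L$, that the limit is decided by the complex zeros and singularities of $Y_\kappa(z)-z+b$. In Section 3 we construct local solutions near $Y$ and estimate their limiting error. This error is not zero if $L\le6$. For large $L$ it is exponentially smaller than the error made by imposing $y'(L)=1$, the usual device, which was analysed by Rubel (1955).

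The closest earlier work is that of Morris (1994). He found that Taylor truncations of a renormalisation group equation approach the wanted solution and then cease to improve. He explained this, by asymptotic and numerical arguments, as a preference for solutions with distant singularities. Theorem 2.1 is a rigorous result of this kind for (1.3). Bender, Pelster and Weissbach (2002) observed numerically a wrong limit for a different method applied to (1.1). Esteve-Yagüe, Tsai and Osher (2026) discuss in general when residual minimisation finds the intended solution.

The radius of convergence of the Blasius series and the form of its nearest singularities are known (Punnis, 1956; Boyd, 1999), and Boyd charted the other singularities numerically. We need proved estimates outside the circle of convergence, and derive them here.

## 2. The limiting problem

**Lemma 2.1** The power series of $Y$ has radius of convergence $S$, where $4.019<S<4.028$. Put

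$$z_s=Se^{i\pi/3},\qquad t=z-z_s,\qquad s=\Omega t,\qquad m=2+i\sqrt2 .$$

There is a constant $c$, with $0<|c|<0.048$, such that

$$Y=3(1+\epsilon)/t, \tag{2.1}$$

where $\epsilon=u+v+\cdots$ is a power series in $u=cs^m$ and $v=\bar cs^{\bar m}$. It converges wherever $U=|u|+|v|=2|c||t|^2\cosh(\sqrt2\arg s)$ is less than $8/3$, and

$$|\epsilon|\le U+0.2U^2+\frac{2(3U/8)^3}{1-3U/8}. \tag{2.2}$$

*Proof* We have $Y(e^{i\pi/3}x)=\Omega\alpha^{1/3}g(\alpha^{1/3}x)$, where $g'''=gg''$, $g(0)=g'(0)=0$ and $g''(0)=1$. We construct singular solutions of this equation and match one of them to $g$. Until the end of the proof, $s=R-x$ is measured on the scale of $g$.

Let $D=s\,d/ds$ and $Q(\sigma)=(\sigma-1)(\sigma-2)$. Then $3(1+\epsilon)/s$ is a solution if

$$(DQ(D)+6)\epsilon=-3\epsilon\,Q(D)\epsilon .$$

The roots of $\sigma Q(\sigma)+6$ are $-1$, $m$ and $\bar m$. Hence there is a formal solution $\epsilon=\sum e_{jl}u^jv^l$ with

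$$e_{10}=e_{01}=1,\qquad e_{11}=\tfrac25,\qquad e_{20}=\bar e_{02}=-(26+5\sqrt2\,i)/242 .$$

Let $n=j+l$ and $\sigma=jm+l\bar m$. For $n\ge3$ we have $\operatorname{Re}Q(\sigma)\ge0$, so that $|\sigma Q+6|\ge2n|Q|$. It follows that $|e_{jl}|\le\binom njA_n$ and $|Q(\sigma)e_{jl}|\le\binom njB_n$, where $A_1=1$, $B_1=\sqrt6$, $A_2=0.2$, $B_2=1.6$, and

$$B_n=\frac3{2n}\sum_{j=1}^{n-1}A_{n-j}B_j,\qquad A_n=\frac{B_n}{(2n-1)(2n-2)}\qquad(n\ge3).$$

By induction, $A_n\le2(3/8)^n$ and $B_n\le2(2n-1)(2n-2)(3/8)^n$ for $n\ge2$. The inductive step reduces to

$$\tfrac43(n-1)(n-2)(4n-3)+\tfrac43(2n-3)(2n-4)+14\le\tfrac83n(n-1)(2n-1),$$

which holds for $n\ge3$. This proves convergence and (2.2).

Next, $g=\sum c_nx^{3n+2}$, where $c_0=\frac12$ and

$$(3n+2)(3n+1)3n\,c_n=\sum_{j=0}^{n-1}(3j+2)(3j+1)c_jc_{n-1-j}.$$

Induction gives $0<c_n\le\frac14 28^{-n}$ for $n\ge1$, because $7(3n^3+9n^2-10n+4)\le(3n+2)(3n+1)3n$. Ten terms, together with $g''=\exp\int_0^xg$, now give

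$$g(2)=2.3629,\qquad g'(2)=3.1058,\qquad g''(2)=4.2285,$$

with errors below $2\times10^{-4}$.

Put $G_j=g^{(j-1)}(2)s^j/3$, take $v=\bar u$, and write $\epsilon=u+\bar u+e$. The singular solution has the same Cauchy data as $g$ at $x=2$ if the values of $s$ and $u$ there satisfy

$$\begin{aligned}
G_3+G_2+3G_1-6&=(D^2-4D+6)e,\\
2\operatorname{Re}u&=G_1-1-e,\\
2\sqrt2\operatorname{Im}u&=G_1+G_2-2+(D-2)e.
\end{aligned} \tag{2.3}$$

Consider the set $|s-1.1273|\le0.003$, $|u+0.0577-0.0725i|\le0.006$. On it $U\le0.198$ and $\sum_{n\ge3}B_nU^n\le0.012$, and we obtain the bounds in **Table 1**.

**Table 1. Bounds for the three equations (2.3)**

| | first | second | third |
|---|---|---|---|
| defect at the centre, with $e$ replaced by its quadratic part | 0.0011 | 0.0002 | 0.0005 |
| variation of the quadratic part | 0.0058 | 0.0008 | 0.0019 |
| terms of degree three or more | 0.0144 | 0.0006 | 0.0024 |
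| variation of the $G_j$ on the right | 0 | 0.0024 | 0.0094 |

The left side of the first equation has derivative greater than 10. Solving for the $s$ and $u$ on the left therefore defines a continuous map of the set, with values within $0.0022$ and $0.0055$ of its centre. Brouwer's theorem gives a solution of (2.3).

Thus $g$ is analytic on $[0,R)$ and unbounded at $R$, where $3.1243\le R\le3.1303$. Its coefficients are positive, so $R$ is its radius of convergence. Rescaling by (1.4) gives the bounds for $S$ and $c$. ∎

For the region away from $z_s$ we write

$$\zeta=z-\beta=\xi+i\eta,\qquad \lambda=\frac{\xi+\eta}{\sqrt2},\qquad w=\frac{Ce^{(\eta^2-\xi^2)/2}}{\lambda^3},\qquad X=\frac w{3.4}.$$

**Lemma 2.2** The function $\psi$ continues analytically from large real $z$ to the domain $\lambda>0$, $X<1$. There

$$|\psi|\le\frac{\lambda w}{1-X},\qquad|\psi'|\le\frac{\lambda^2w}{(1-X)^2}. \tag{2.4}$$

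If also $\xi>0$, and $\Delta$ is the distance of $\zeta^2$ from $(-\infty,0]$, then

$$\psi=\frac{Ce^{-\zeta^2/2}}{\zeta^2+3}(1+\delta),\qquad|\delta|\le\frac6{|\zeta^2+3|\Delta}+\frac{|\zeta^2+3|}{\lambda^2}\,\frac{0.9X}{1-X}. \tag{2.5}$$

*Proof* On the real axis $\Psi=\int_z^\infty\psi$ satisfies $Y''=Ce^{-\zeta^2/2+\Psi}$, and so

$$\Psi(z)=\frac C2\int_0^\infty\tau^2\exp\{-\tfrac12(\zeta+\tau)^2+\Psi(z+\tau)\}\,d\tau .$$

Take the integral along $\arg\tau=-\pi/4$. On this ray $\lambda$ is constant and $w$ is multiplied by $e^{-\lambda|\tau|}$.

The function $M(w)=-3\log(1-X)+0.4X$ satisfies $(w\,d/dw)^3M\ge we^M$, because

$$3(1+X)+0.4(1-X)^3\ge3.4+1.8X\ge3.4e^{0.4X}.$$

The successive approximations starting from $\Psi=0$ are therefore bounded by $M$. Their differences are dominated by those of the corresponding increasing real iteration, so they converge to an analytic solution. For large real $z$ the ray can be turned back to the real axis. The equation is there a contraction, and so this solution is the original $\Psi$.

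The corresponding integrals for $\psi$ and $\psi'$ give (2.4). They also give $|\psi-\psi_1|\le3\lambda X^2/(1-X)$, where

$$\psi_1=Ce^{-\zeta^2/2}\int_0^\infty\tau e^{-\zeta\tau-\tau^2/2}d\tau=\frac{Ce^{-\zeta^2/2}}{\sqrt{2\pi}}\int_{-\infty}^\infty\frac{\tau^2e^{-\tau^2/2}}{\zeta^2+\tau^2}\,d\tau .$$

Under the probability density $\tau^2e^{-\tau^2/2}/\sqrt{2\pi}$, the quantity $\tau^2$ has mean 3 and variance 6. Expanding $1/(\zeta^2+\tau^2)$ to first order about $\tau^2=3$, with exact remainder, gives (2.5). ∎

Let $\Phi$ map the complement of $I$ conformally onto $|\Phi|>1$, with $\Phi(\infty)=\infty$. Let $E_\rho$ be the interior of the ellipse $|\Phi|=\rho$, whose foci are $0$ and $L$.

**Lemma 2.3** For every $L>0$, the function $Y$ is analytic inside and on the ellipse with foci $0$, $L$ which passes through $z_s$, except at $z_s$ and $\bar z_s$.

*Proof* If $\varepsilon$ is its eccentricity, the ellipse is

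$$|z|=\frac{S(1-\varepsilon/2)}{1-\varepsilon\cos\arg z}. \tag{2.6}$$

For $|\arg z|>\pi/3$ it lies in the disc $|z|<S$. For $|\arg z|<\pi/3$ it lies inside the parabola $\eta^2=S(\operatorname{Re}z+S/4)$. By symmetry we take $\eta\ge0$.

Points of these regions with $|t|<1.15$ have $|\arg s|\le150^\circ$. Hence $U<2.6$, and Lemma 2.1 applies to them.

It remains to treat the connected set of points with $|z|\ge S$ and $|t|\ge1.1$. We show that $w<3.4$ there. Since $w$ decreases as $\xi>0$ increases, only the left boundary of this set need be examined. It has three parts.

(a) *The circle $|z|=S$.* For $\arg z\le30^\circ$ we have $\eta<\xi$ and $\lambda>1.98$. For $30^\circ\le\arg z\le47.2^\circ$ we have $\lambda>3.02$ and $\eta^2-\xi^2<6.46$. Hence

$$w<0.31,\quad|\psi|<1.1\qquad(|z|=S,\ 0\le\arg z\le47.2^\circ). \tag{2.7}$$

(b) *The parabola.* Here $\eta\ge4$ and $\xi>1.74$. At $\eta=4$ we have $w<3.2$. Beyond this point

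$$\frac{d\log w}{d\eta}=\eta\Big(1-\frac{2\xi}S\Big)-\frac{3(1+2\eta/S)}{\xi+\eta}<0,$$

since the first term is below $0.6$, and the subtracted term exceeds $1.4$ whenever the first is positive.

(c) *The circle $|t|=1.1$.* For $\arg t\le0$ we have $\eta<3.49$, $\xi>1.65$ and $\lambda>3.1$, so that $w<1.3$. For $\arg t\ge0$, $w$ increases until the parabola is reached.

Lemma 2.2 thus applies. The continuations agree along the connected curve formed by (a) and (c). ∎

We now attach parameters $\theta=(\kappa,b)$ to the function (1.2), defining $\kappa$ by $\phi''(0)=\alpha\kappa^3$. For $\kappa,b>0$ put

$$\psi_\theta=Y_\kappa(z)-z+b,\qquad f_\theta=(\psi_\theta/b)^{-1/r}.$$

Then $P=f_\theta$ would give $\phi=Y_\kappa$. The Blasius function and its asymptote correspond to $\theta_0=(1,\beta)$.

**Definition** Let $\rho(\theta)$ be the largest $\rho$ for which $\psi_\theta$ is analytic and free of zeros in $E_\rho$. If $\psi_\theta$ vanishes on $I$, put $\rho(\theta)=1$. A *trap* is a compact neighbourhood $K$ of $\theta_0$ in the quadrant $\kappa,b>0$ such that $\rho(\theta)<\rho(\theta_0)$ on $\partial K$.

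Bernstein's theorem gives the upper limit of the $p$th root of the error of best approximation to a fixed function. We need the lower limit, for a function which varies with $p$. The next proof adapts Ostrowski's overconvergence argument. The facts used about subharmonic functions are standard (see Ransford, 1995).

**Lemma 2.4** Let $z_0\in\partial E_\rho$, where $\rho>1$, and let $e^{i\omega_0}$ be the inward normal at $z_0$. Let $\Sigma$ be the sector

$$z=z_0+de^{i(\omega_0+\omega)},\qquad0<d<2d_0,\quad|\omega|<3\pi/2,$$

on the Riemann surface of $\log(z-z_0)$. Suppose that $f$ is analytic in $E_\rho$ and continues to $\Sigma$, but has no analytic extension to a neighbourhood of $z_0$. Suppose that analytic functions $f_p$ converge to $f$ uniformly on compact subsets of $E_\rho$ and of $\Sigma$, as $p\to\infty$ through some sequence. Then, for any polynomials $P_p$ of degree at most $p$,

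$$\liminf\|f_p-P_p\|_I^{1/p}\ge1/\rho .$$

*Proof* Suppose instead that $\|f_p-P_p\|_I\le\tau^{-p}$ along a subsequence, where $\tau>\rho$. We may assume that $\Sigma$ avoids $I$. The functions

$$V_p=p^{-1}\log|f_p-P_p|-\log(|\Phi|/\rho)$$

are subharmonic on $E_\rho\setminus I$ and on $\Sigma$.

For $1<\sigma<\rho$, the $j$th Chebyshev coefficient of $f_p$ is $O(\sigma^{-j})$, uniformly for large $p$. If $T_p$ is the Chebyshev sum of degree $p$, then $\|P_p-T_p\|_I=O(\sigma^{-p})$, so that $|P_p-T_p|=O((|\Phi|/\sigma)^p)$ everywhere. The same bound holds locally for $f_p-T_p$, apart from a factor $p$. Letting $\sigma\to\rho$, we find that $\limsup V_p\le0$ locally uniformly.

On $I$ we have $V_p\le-\log(\tau/\rho)$. By the two-constants theorem, $\limsup V_p<0$ locally uniformly in $E_\rho$. In particular $P_p\to f$ there.

Let $V$ be the upper semicontinuous regularisation of $\limsup V_p$ on $\Sigma$. It is subharmonic, nonpositive and somewhere negative, and so it is negative everywhere. Thus $V\le-\gamma<0$ on the arc $d=d_0$, $|\omega|\le5\pi/4$. The maximum principle gives

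$$V\le-\gamma(d/d_0)^{2/5}\cos(2\omega/5)\qquad(d\le d_0,\ |\omega|\le5\pi/4).$$

But $\log(|\Phi|/\rho)=O(d)$. Hence, for a small fixed $d$, Hartogs' lemma shows that $f_p-P_p\to0$ uniformly on the whole circle $|\omega|\le\pi$. The $P_p$ are then bounded in the enclosed disc, and a limit of them extends $f$ analytically to $z_0$. This is a contradiction. ∎

**Theorem 2.1** Let $L>0$ and $r>0$, let $K$ be a trap, and put $\rho^*=\sup_K\rho$. For all large $p$, the function $h$ attains a least value $h_p$ subject to $\theta\in K$, and every minimiser is a local solution of (1.3). Further,

(i) $h_p^{1/p}\to1/\rho^*$;

(ii) every limit point $\theta=(\kappa,b)$ of the parameters of the minimisers satisfies $\rho(\theta)=\rho^*$, and the corresponding functions $\phi$ tend to $Y_\kappa$ uniformly on $I$.

*Proof* Take $\theta\in K$ and $1<\sigma<\rho(\theta)$. Let $P$ be the Chebyshev sum of $f_\theta$ of degree $p$, corrected by a quadratic so that $P,P',P''$ agree with $f_\theta,f_\theta',f_\theta''$ at $0$. The resulting $\phi$ has parameters $\theta$. Also $P-f_\theta$ and its first three derivatives are $O(\sigma^{-p})$ on $I$. The infimum $h_p$ therefore satisfies

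$$\limsup h_p^{1/p}\le1/\rho^*<1. \tag{2.8}$$

Conversely, $\phi$ and $Y_\kappa$ have the same Cauchy data at $0$. If $h(a)$ is small, Gronwall's inequality gives, uniformly on $K$,

$$\|bP^{-r}-\psi_\theta\|_I=\|\phi-Y_\kappa\|_I=O(h(a)). \tag{2.9}$$

Thus $P$ is bounded away from zero on $I$, and is bounded on a fixed interval near $0$. For each large $p$ the minimum is therefore attained.

Let minimisers $P_p$ have parameters $\theta_p\to\theta$ along a subsequence. Suppose first that $\psi_\theta>0$ on $I$. Then (2.9) gives $\|P_p-f_{\theta_p}\|_I=O(h_p)$. By Lemma 2.3, applied with $\kappa L$ for $L$, the ellipse $\partial E_{\rho(\theta)}$ contains a point $z_0$ which is either an isolated zero of $\psi_\theta$ or the point $z_s/\kappa$. In both cases $f_\theta$ continues to a small sector $\Sigma$, and $f_{\theta_p}\to f_\theta$ there. In the second case this follows from (2.1).

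At a zero, $f_\theta$ is unbounded. If $f_\theta$ were analytic at $z_s/\kappa$, it would vanish there to order $1/r$, and $\epsilon$ in (2.1) would be analytic at $t=0$. This is impossible because $c\ne0$. Lemma 2.4 now gives

$$\liminf h_p^{1/p}\ge1/\rho(\theta). \tag{2.10}$$

If $\psi_\theta$ has a first zero $x_1$ on $I$, we apply the same argument on $[0,L']$ and let $L'$ increase to $x_1$. This gives (2.10) with $\rho(\theta)=1$.

Comparison of (2.8) and (2.10) proves (i) and (ii). No limit point lies on $\partial K$, so the constraint is inactive for large $p$. ∎

**Remark** Neither $\rho$ nor the traps depend on $r$. Osborne and Watson found that the residual varies greatly with $r$ when $p=11$. By (i), the geometric rate at which $h_p$ decreases does not.

## 3. Application of the theorem

We first locate a region free of zeros. Let $W$ be the union of the disc $|z|<S$ and the set

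$$|\arg z|<\pi/3,\qquad|\operatorname{Im}z|<\operatorname{Im}z_s+(\operatorname{Re}z-S/2)\tan10^\circ .$$

**Lemma 3.1** The function $\psi$ is analytic in $W$, and is bounded away from zero on each bounded part of $W$.

*Proof* Consider the line $\arg t=10^\circ$. At $|t|=0.85$ we have $w<1.26$, $\lambda>3.7$, $\xi\eta>5.9$ and $\arg\zeta<66^\circ$. These inequalities persist as $|t|$ increases. Lemma 2.2 and the proof of Lemma 2.3 therefore show that $\psi$ is analytic in $W$.

On $(-S,\infty)$ we have $\psi>0$. We follow $\arg\psi$ anticlockwise round the upper half of $W$, cut off by a distant vertical side and indented at $z_s$ and $-S$.

(a) *The vertical side, and the line as far as $|t|=0.85$.* Here (2.5) gives $|\delta|<0.8$. Indeed its first term is below $0.05$. Its second is below $1.37\times0.53$ if $\arg\zeta\ge24^\circ$, and below $0.01$ otherwise. We thus arrive with

$$\arg\psi<-\xi\eta+\pi/2<-\pi .$$

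(b) *The rest of the line.* We have $t\psi/3=1-t\zeta/3+\epsilon$, and

$$\operatorname{Re}\{e^{i\pi/3}(1-t\zeta/3)\}\ge0.5+0.999|t|-0.058|t|^2 .$$

At $|t|=0.85$ the right side exceeds $1.3$, while $U\le0.86$ and $|\epsilon|<1.11$. The lower bound is concave in $|t|$ and the bound (2.2) is convex, so $\operatorname{Re}(e^{i\pi/3}t\psi/3)>0.19$ throughout. By (a), the limit of $\arg\psi$ at $z_s$ is $-10^\circ+360^\circ n$, with $n\le-1$. The indentation increases this to $210^\circ+360^\circ n$.

(c) *The arc of $|z|=S$ from $z_s$ to $-S$.* We claim that $\operatorname{Im}\psi<-1$. Within distance $0.9$ of either end, (2.1) and (1.5) give $Y=3(1+\epsilon)/t$, where $t$ is measured from that end and $|\epsilon|\le0.45|t|$. Near $z_s$ we have $\operatorname{Im}t\ge0$ and $\operatorname{Im}z>3.4$. Near $-S$ we have $\operatorname{Im}t\ge0.99|t|$. The claim follows in both cases.

On the rest of the arc $z=\Omega Se^{i\omega}$ with $|\omega|\le47.2^\circ$. By (1.5) and (2.7),

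$$\operatorname{Im}\psi\le-\sqrt3S\cos\omega+\tfrac12\sqrt3\beta+1.1<-2 .$$

We therefore return to the real axis with $\arg\psi=360^\circ(n+1)\le0$. By the argument principle there are no zeros inside the contour. There are none on it, and $\psi\to\infty$ at the singular points. ∎

To construct traps we use the coordinates $\mu=1-\kappa^{-2}$ and $\nu=b/\kappa-\beta$, in which $\theta_0$ is the origin and

$$\psi_\theta(z)=\kappa\{\psi(Z)+\mu Z+\nu\},\qquad Z=\kappa z. \tag{3.1}$$

The device is that of Neimark's D-decomposition in stability theory. We trace the parameters for which a zero lies on a given segment.

**Lemma 3.2** Let $\psi$ be analytic and nonzero on $\Gamma=\{x_0+i\eta:0\le\eta\le\eta_1\}$, where $x_0>0$. Suppose that at the upper end of $\Gamma$, with the argument continued from $x_0$,

$$|\arg\psi+2\pi|<\pi/2,\qquad\operatorname{Re}\psi\ge\psi(x_0). \tag{3.2}$$

Then the origin of the $(\mu,\nu)$ plane has a compact neighbourhood $K$ such that $\psi(Z)+\mu Z+\nu$ has a zero on $\Gamma$ whenever $(\mu,\nu)\in\partial K$. On $K$ we have $|\mu x_0+\nu|\le\max_\Gamma|\psi|$, and $\mu$ lies between the extreme values of $-\operatorname{Im}\psi/\eta$ on $\Gamma$. In particular $|\mu|\le\max_\Gamma|\psi'|$.

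*Proof* By decreasing $\eta_1$ we may assume equality in the second condition of (3.2). Put $N=\mu x_0+\nu$. At the point

$$(N,\mu)=\big(-\operatorname{Re}\psi(x_0+i\eta),\ -\operatorname{Im}\psi(x_0+i\eta)/\eta\big)$$

there is a zero at $x_0+i\eta$. These points form a curve whose ends lie on the line $N=-\psi(x_0)$. On that line there is a zero at $x_0$.

Close the curve by a segment of the line. The positive factor $1/\eta$ does not affect the winding number about the origin, which is $-1$ by (3.2). Let $K$ be the closure of that component of the complement of the curve which contains the origin. It lies in the convex hull of the curve, and the bounds follow. ∎

By (3.1), this set is a trap provided that $\Gamma/\kappa\subset E_{\rho(\theta_0)}$ and $\kappa,b>0$ throughout $K$.

**Theorem 3.1** For every $L>0$ there is a trap such that, for every $r>0$, the slope $k=\kappa^2$ of each limit point in Theorem 2.1 satisfies

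(i) $0<1-k<0.02$, if $L\le6$;

(ii) $1.9\times10^{-9}<1-k<1.2\times10^{-8}$, if $L=5$;

(iii) $|1-k|<2\times10^{-4}$, if $L>6$;

(iv) $|1-k|=O(e^{-L/2})\,(1-Y'(L))$, as $L\to\infty$.

*Proof* For (i) to (iii) we use the segments in **Table 2**. Here $\psi_0=Ce^{-\zeta^2/2}/(\zeta^2+3)$, and the last two columns refer to the upper end of $\Gamma$. In each row (3.2) follows from (2.5). The bounds of Lemma 3.2 ensure that $\kappa,b>0$.

**Table 2. Segments used to construct traps**

| case | $x_0$ | $\eta_1$ | bound for $\lvert\delta\rvert$ on $\Gamma$ | $\arg\psi_0$ | $\lvert\psi_0\rvert/\psi_0(x_0)$ |
|---|---|---|---|---|---|
| (i) | 3.5 | 1.85 | 0.15 | −5.28 | 4.68 |
| (ii) | 6.6 | 1 | 0.007 | −5.72 | 1.61 |
| (iii) | 5 | 1.3 | 0.025 | −5.48 | 2.18 |

(i) For $L\le6$, the tangent at $z_s$ to the ellipse (2.6) has slope less than $\tan10^\circ$. The interior of the ellipse thus lies in $W$, and by Lemma 3.1 it is $E_{\rho(\theta_0)}$. It contains the sector $|z|<S$, $|\arg z|\le\pi/3$.

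On $\Gamma$ we have $|\psi|<0.02$ by (2.5), and $|\psi'|<0.02$ for $\eta\le1$ by (2.4). Hence $|\mu|<0.02$ on $K$. It follows that $\Gamma/\kappa$ lies in $|z|<4$, so that $K$ is a trap. It also follows that $1-k<0.02$.

Let $\rho_s(\kappa)=|\Phi(z_s/\kappa)|$. This decreases strictly with $\kappa$, and $\rho(\theta)\le\rho_s(\kappa)$ always. Take $\nu=0$ and a small $\mu<0$, corresponding to $\kappa_1<1$. By Lemma 3.1, $\psi(Z)+\mu Z$ has no zero inside the ellipse through $z_s$ with foci $0$ and $\kappa_1L$. Thus $\rho^*\ge\rho_s(\kappa_1)$, and Theorem 2.1 gives

$$\kappa\le\kappa_1<1 \tag{3.3}$$

at every limit point.

(ii) On $\Gamma$ we have $|Z|+|Z-5|<8.57$, whereas $S+|z_s-5|>8.60$. Since $|\mu|<10^{-7}$ by (2.4), $K$ is a trap.

Next, $\operatorname{Im}\psi\le0$ on $\Gamma$ for $\eta\le0.54$. For $\eta\ge0.002$ this follows from (2.5). For smaller $\eta$ it follows from $|\psi''|<2\times10^{-7}$ and from the convexity bound $\psi'(6.6)\le\psi(7.6)-\psi(6.6)<-5\times10^{-9}$. Also $|\psi|\le5.4\times10^{-9}e^{\eta^2/2}$ on $\Gamma$. Therefore

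$$1-k\le-\mu\le5.4\times10^{-9}\max_{0.54\le\eta\le1}\frac{e^{\eta^2/2}}\eta<1.2\times10^{-8}.$$

For the lower bound let $W'$ be the part of $W$ with $\operatorname{Re}Z<6.82$. It contains $\Gamma$ and the interiors of the ellipses (2.6) with $L\le5$. On its vertical side (2.5) gives

$$|\psi|\ge\frac{4.9\times10^{-8}e^{\eta^2/2}}{34.4+\eta^2}>2.2\times10^{-9}|\eta| .$$

On the rest of its boundary, the estimates in the proof of Lemma 3.1 give $|\psi|>10^{-6}$, while $|Z-6.82|<11$. The maximum principle, applied to $(Z-6.82)/\psi$, now shows that $\psi+\mu(Z-6.82)$ has no zero in $W'$ when $|\mu|\le2\times10^{-9}$.

These parameters form a segment through the origin which avoids $\partial K$, and so they lie in $K$. Hence (3.3) holds with $\kappa_1^{-2}=1+2\times10^{-9}$.

(iii) The region $|z|+|z-L|<L+1$ lies inside the parabola $|z|-\operatorname{Re}z=1$, and the interior of this parabola lies in $W$. The region is therefore contained in $E_{\rho(\theta_0)}$. For $L>6$ we have $|Z|+|Z-L|<L+0.81$ on $\Gamma$, and $|\mu|<1.8\times10^{-4}$ by (2.4). Thus $K$ is a trap, and the bound follows.

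(iv) For large $L$ take instead $x_0=L+\frac12-1/L$ and $\eta_1=2\pi/\xi$, where $\xi=x_0-\beta$. At the upper end of $\Gamma$, (2.5) gives

$$\arg\psi=-2\pi+O(\xi^{-2}),\qquad\operatorname{Re}\psi/\psi(x_0)=1+2\pi^2\xi^{-2}+O(\xi^{-4}),$$

so that (3.2) holds. On $\Gamma$ we have $|Z|+|Z-L|=L+1-2/L+O(L^{-2})$, and (2.4) gives $\mu=O(e^{-\xi^2/2}/\xi)$ on $K$. As in (iii), $K$ is a trap. The result follows because $\xi^2=(L-\beta)^2+L+O(1)$ and $1-Y'(L)\sim Ce^{-(L-\beta)^2/2}/L$. ∎

**Corollary** For $L=5$ and the trap in (ii), $h_p^{-1/p}$ tends to a limit between $3.12$ and $3.13$, which is the same for every $r>0$.

This follows from $\rho_s(1)\le\rho^*\le\rho_s(\kappa)$ and the bounds for $S$ and $\kappa$.

## 4. Conclusion

For the local solutions constructed here, building the condition at infinity into the trial function does not impose it in the limit. Its effect is indirect. A wrong asymptote produces zeros of $Y_\kappa-z+b$ near the real axis, and these spoil the polynomial approximation. An error small enough to keep the zeros outside the ellipse through $z_s$ does not reduce the geometric rate, while a decrease in $\kappa$ moves the singularity away and improves it.

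For $L\le6$ the residual therefore tends to zero geometrically although the error does not tend to zero. The limiting error can nevertheless be very small. Imposing $y'(5)=1$ gives an error in $k$ of about $6\times10^{-5}$, some five thousand times the upper bound in Theorem 3.1(ii). Even on an arbitrarily short interval the limiting error in $k$ is below two per cent.

The results concern the continuous problem for large $p$. They give no error bound for $p=11$ on 31 points, and they do not exclude local solutions outside the traps. We have not shown that the limit point is unique. Nor have we shown that $k\ne1$ when $L>6$, although the proof of (3.3) gives this for any $L$ such that $\psi$ has no zero inside or on the ellipse (2.6).
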